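\documentclass[twoside,12pt]{article}
\usepackage{amsthm,amssymb,amsmath,algorithm,algorithmic,stmaryrd}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\half}{\tfrac12}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}

\title{\bf\Large Online Learning of Noisy k-CNF Functions\\ and Other Monotone Linear Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
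Call a binary source \emph{monotone linear} if the probability of a 1 is an unknown nondecreasing function of an unknown linear form in $d$ bits of side information.
After a feature expansion, this covers noisy $k$-CNF functions, noisy $k$-decision lists, and noisy-OR and logistic models.
We give a polynomial time online predictor whose redundancy after $n$ steps is $\poly(d)\,n^{1/2+o(1)}$ for every such source, even when an adaptive adversary picks the side information.
No margin, norm bound or continuity is assumed.
We also predict any Boolean halfspace under Massart noise of rate $\eta$, in polynomial time, with $\eta n+O(d\sqrt{n\log d})$ expected mistakes.
Earlier efficient online bounds for these problems are polynomial in the size of the weights, and hence exponential in $d$ already for decision lists.
\end{abstract}

\begin{keywords}
k-CNF, Online Learning, Logarithmic Loss, Label Noise, Single-Index Models
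\end{keywords}

\section{Introduction}

Valiant \cite{Val84} showed that $k$-CNF functions can be learnt from IID examples.
Veness and Hutter \cite{VH14} turned his method into efficient probabilistic predictors that need no IID assumption, with universal source coding in mind.
Their guarantees require exact labels.
A source worth compressing is seldom deterministic, and its noise may depend on the side information in a way that nobody has specified.

Much is known about label noise for IID data.
Halfspaces, which include conjunctions and decision lists, can be learnt in polynomial time under random classification noise \cite{BFKV98}, and to error $\eta+\eps$ under Massart noise of rate $\eta$ \cite{DGT19}.
These algorithms avoid margin assumptions by first reshaping the sample, through outlier removal or a Forster transform \cite{DKT21}.
An online predictor has no representative sample to reshape.
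Without a time limit the online problem is well understood \cite{BPS09}, but the efficient methods known to us pay polynomially for a small margin \cite{DKTZ24}, or for a steep dependence of the label on the linear form \cite{OKK25}.
A decision list on $d$ variables can need integer weights of size $2^{\Omega(d)}$ \cite{MK61}, so such bounds can be vacuous for exponentially many steps.

This paper reduces the dependence on the weights from polynomial to polylogarithmic.
We start from a Bayesian mixture with a convex loss, and divide each loss by its typical size under the current posterior.
The posterior stays log-concave, so we can sample from it.
The rescaled loss of the true hypothesis may be enormous, but only the sign of its expectation enters the analysis.

Our first contribution is a short algorithm for halfspaces under Massart noise (Theorem~\ref{thm:massart}).
Our second and main contribution is a probabilistic predictor for all monotone linear sources (Theorem~\ref{thm:main}).
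It is told nothing about the noise, and it approaches the log-loss and the error rate of the true source at rate $n^{-1/2+o(1)}$.
Finally, we apply both results to noisy $k$-CNF functions, decision lists and decision trees.

\section{Preliminaries}

\paragraph{Notation.}
Let $\cB:=\{0,1\}$, $y_+:=\max\{y,0\}$, and let $\iv{P}$ be the indicator of $P$.
We write $\log$ for the binary logarithm and $\KL(q\|p)$ for the relative entropy of two Bernoulli laws.
A \emph{half-integer} is an element of $\mathbb{Z}+\half$.
For $v\in\mathbb{R}^{d+1}$ put $f_v(a):=v_0+\sum_{i=1}^d v_ia^i$.
All constants in $O(\cdot)$ are absolute.

\paragraph{Problem Setup.}
At time $t=1,\dots,n$ an adversary who has seen the whole past presents $a_t\in\cB^d$.
The predictor, which may be randomized, announces a probability $p_t$ that the next label is 1.
Then $x_t\in\cB$ is revealed.

\begin{definition}
A source is \emph{monotone linear} if there are $w\in\mathbb{R}^d$ and a nondecreasing \emph{link} $u:\mathbb{R}\to[0,1]$ such that, given the past, $a_t$ and $p_t$, the label $x_t$ is 1 with probability $q_t:=u(w\cdot a_t)$.
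\end{definition}

These sources are also known as single-index models.
We measure performance by
\[
\cR_n:=\E\sum_{t=1}^n\KL(q_t\|p_t),\qquad
\cE_n:=\E\sum_{t=1}^n|2q_t-1|\cdot\big|\iv{p_t\ge\half}-\iv{q_t\ge\half}\big| .
\]
The \emph{redundancy} $\cR_n$ is the expected log-loss in excess of that of the true source.
The quantity $\cE_n$ is the expected number of mistakes of the guess $\iv{p_t\ge\half}$ in excess of the Bayes optimal number.

We say that $w$ has \emph{precision} $b$ if $w\in\mathbb{Z}^d$ and $\|w\|_1\le2^b$, where $b\ge\log(d+1)$ is an integer.
Assuming this costs no generality.

\begin{lemma}\label{lem:int}
Every monotone linear source, and every halfspace on $\cB^d$, can be represented with precision $\lceil(d+1)\log(d+1)\rceil$.
\end{lemma}
\begin{proof}
For $a,a'\in\cB^d$ impose $w'\cdot(a-a')\ge1$ if $w\cdot a>w\cdot a'$, and $w'\cdot(a-a')=0$ if $w\cdot a=w\cdot a'$.
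A multiple of $w$ solves this system, whose coefficients lie in $\{-1,0,1\}$.
By Cramer's rule, a basic solution multiplied by the absolute value of its denominator is an integer solution with entries of size at most $d!$.
It orders the cube exactly as $w$ does, so $u(w\cdot a)$ is a nondecreasing function of $w'\cdot a$.
\end{proof}

\paragraph{Brute force Bayesian learning.}
If the labels come from a halfspace and are flipped at a known rate, the uniform mixture over the $2^{O(d^2)}$ Boolean halfspaces has redundancy $O(d^2)$.
Computing such a mixture is \#P-hard already for noiseless conjunctions \cite{VH14}.
We use log-concave mixtures instead.

\paragraph{Log-concave measures.}
We need two published facts.
Let $F$ be convex on a box in $\mathbb{R}^m$, with $|F|\le M$ there, and let $\mu$ have density proportional to $\e^{-F}$ on the box.
\begin{itemize}
\item[(F1)] There is an absolute $c>0$ such that $\E_\mu\exp(c|f|/\E_\mu|f|)\le2$ for every nonzero affine $f$ \cite{Bor74}.
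\item[(F2)] Given an oracle for $F$, one can sample from $\mu$ within total variation distance $\delta$ in time $\poly(m,\log M,\log\frac1\delta)$ \cite{LV06,LV07}.
\end{itemize}
We first analyze our algorithms with exact posterior expectations.
Appendix~\ref{app} shows that estimates obtained from (F2) suffice.

\section{Self-normalized Bayesian mixtures}

Both of our theorems are trivial if $n<\max\{db,3\}$, so we assume otherwise.
Let $\Theta:=[-2^{b+6},2^{b+6}]^{d+1}$ and $\lambda:=\lambda_0\sqrt{db/n}$, where $\lambda_0$ is a small absolute constant.
Given convex losses $\ell_1,\ell_2,\dots$ on $\Theta$, define the posterior
\[
\mu_t(dv)~\propto~\exp\Big(-\lambda\sum_{s<t}\ell_s(v)\Big)\,dv\qquad(v\in\Theta).
\]
Write $\E_t$ for integration over $v\sim\mu_t$, and abbreviate $f_v(a_t)$ to $f$.
Call $\ell_t$ \emph{normalized} if
\begin{equation}\label{eq:norm}
|\ell_t(v)|~\le~8\,\frac{1+|f|}{1+\E_t|f|}\qquad\text{for all }v\in\Theta.
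\end{equation}
A \emph{cell} is an axis-parallel cube $V\subseteq\Theta$ of half-side $2^{-b-8}/(d+1)$.
Within a cell, $f_v(a)$ differs by at most $2^{-b-8}$ from its value at the centre.

\begin{lemma}\label{lem:mix}
For every sequence of convex normalized losses and every cell $V$,
\[
\sum_{t=1}^n\E_t\ell_t~\le~\frac1{\mathrm{vol}\,V}\int_V\sum_{t=1}^n\ell_t(v)\,dv+O(\sqrt{dbn}).
\]
\end{lemma}
\begin{proof}
Let $Z_t$ be the normalizing constant of $\mu_t$.
By (F1) and Equation~\ref{eq:norm}, $\E_t[\ell_t^2\e^{\lambda|\ell_t|}]=O(1)$ if $\lambda_0$ is small enough.
Since $\e^{-y}\le1-y+y^2\e^{|y|}$, we get
\[
\ln(Z_{t+1}/Z_t)~=~\ln\E_t\e^{-\lambda\ell_t}~\le~-\lambda\E_t\ell_t+O(\lambda^2).
\]
Restricting the integral $Z_{n+1}$ to $V$ and applying Jensen's inequality gives
\[
\ln(Z_{n+1}/Z_1)~\ge~-\ln\frac{\mathrm{vol}\,\Theta}{\mathrm{vol}\,V}-\frac\lambda{\mathrm{vol}\,V}\int_V\sum_{t}\ell_t(v)\,dv .
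\]
The logarithm of the volume ratio is $O(db)$.
Sum the first bound over $t$, compare with the second, and divide by $\lambda$.
\end{proof}

\section{An efficient algorithm for halfspaces with bounded noise}

Let $h(a)=\iv{w\cdot a>\theta}$, where $w$ has precision $b$.
We may take $\theta$ to be a half-integer with $|\theta|\le2^b+\half$.
Under \emph{Massart noise} of known rate $\eta<\half$, the adversary picks a number $\eta_t\le\eta$ together with $a_t$, and $x_t$ is $h(a_t)$ flipped with probability $\eta_t$.

\paragraph{Algorithm.}
Algorithm~\ref{alg:one} takes a vote in which each hypothesis counts in proportion to its confidence.

\begin{algorithm}[h]
\caption{Prediction under Massart noise}\label{alg:one}
\begin{algorithmic}[1]
\FOR{$t=1$ to $n$}
\STATE Observe $a_t$; set $\sigma_t\leftarrow\E_t\max\{1,|f|\}$ and $m_t\leftarrow\E_tf/\sigma_t$
\STATE Guess 1 with probability $(1+m_t)/2$, and 0 otherwise
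\STATE Observe $x_t$; set $y_t\leftarrow2x_t-1$
\STATE Update the posterior with $\ell_t(v):=\big[(1-2\eta)\max\{1,|f|\}-y_tf\big]/\sigma_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}

\begin{theorem}\label{thm:massart}
Algorithm~\ref{alg:one} runs in time $\poly(d,b,n)$ and makes at most $\eta n+O(\sqrt{dbn})$ mistakes in expectation.
For an arbitrary halfspace on $\cB^d$, $d\ge2$, this is $\eta n+O(d\sqrt{n\log d})$.
\end{theorem}
\begin{proof}
The losses are convex, and they are normalized because $\sigma_t\ge(1+\E_t|f|)/2$.
Given $y_t$, the probability of a mistake is
\[
\half(1-y_tm_t)~=~\eta+\half\,\E_t\ell_t .
\]
Let $V$ be the cell centred at the affine function $4(w\cdot a-\theta)$.
For $v\in V$ we have $|f|\ge1$, and $f>0$ exactly when $h(a_t)=1$.
The scale $\sigma_t$ is fixed before the label is drawn, so $\ell_t(v)$ has conditional expectation $2(\eta_t-\eta)|f|/\sigma_t\le0$.
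Now take expectations in Lemma~\ref{lem:mix}.
The last claim follows from Lemma~\ref{lem:int}.
\end{proof}

\paragraph{Discussion.}
The proof needs neither Boolean inputs nor integer weights, as long as $|a_t^i|\le1$ and $|w\cdot a_t-\theta|\ge\half$.
For unit vectors with margin $\gamma$ it therefore gives $\eta n+O(\sqrt{dn\log(2d/\gamma)})$.
The closest earlier result is the dimension-free bound $\eta n+O(n^{3/4}/\gamma)$ of Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ24}.
Our loss is a variant of the leaky ReLU used in \cite{DGT19}, and dividing it by the margin of a single current iterate is an idea from \cite{DKTZ24,CKST24}.
Sampling has been used to run exponential weights in \cite{KV02,FKLMS18}, and log-concave densities have been used for corrupted search in \cite{LPS22}.

\section{An efficient, low redundancy algorithm for monotone linear sources}

Algorithm~\ref{alg:one} relies on knowing that $q_t$ avoids the interval $(\eta,1-\eta)$.
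An unknown link may instead mix jumps, ramps and plateaus whose widths differ by exponential factors.
We run one mixture for each guess of the form ``here the link climbs from $r$ to $r'$'', and we keep our forecasts calibrated against what all these mixtures report.

\paragraph{Algorithm.}
Forecasts lie on the grid $\cG:=\{\frac1n,\dots,\frac{n-1}n\}$.
A \emph{monitor} is a triple $(r,r',I)$, where $r,r'\in\cG\cup\{0,1\}$ and $I\subseteq[r,r']$ is an interval of $\cG$.
There are $O(n^4)$ monitors, and each has its own posterior.
On seeing $a_t$, a monitor computes $\sigma_t:=1+\E_t(-f)_++\E_t(f-1)_+$ and reports
\[
\alpha_t:=\frac{\E_t(-f)_+}{\sigma_t},\qquad
\beta_t:=\frac{\E_t(f-1)_+}{\sigma_t},\qquad
\nu_t:=\frac1{\sigma_t},\qquad
m_t:=\frac{\E_tf}{\sigma_t}.
\]
Thus $\alpha_t+\beta_t+\nu_t=1$ and $|m_t|\le1$.
The first three numbers say whether the monitor places $a_t$ far below the climb, far above it, or near it.
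If $p_t\notin I$, the monitor's loss is zero.
Otherwise it is
\begin{equation}\label{eq:loss}
\ell_t(v)~:=~\nu_t\big[(p_t-r)(-f)_++(r'-p_t)(f-1)_+-(x_t-p_t)f\big].
\end{equation}
This is convex because $r\le p_t\le r'$, and normalized because $\sigma_t\ge\max\{1,\E_t|f|\}$.

A \emph{test} consists of a monitor, one of its four reports, an interval $I'$ of $\cG$, and a sign.
At time $t$ it defines the function $g_t(p):=\pm\iv{p\in I'}\cdot(\text{the report})$ on $\cG$.
We run Hedge \cite{FS97} over the $O(n^6)$ tests, with gains $g_t(p_t)(x_t-p_t)$.
The rule for drawing $p_t$ in Algorithm~\ref{alg:two} is the usual one from calibration \cite{FV98,GJNPR22}.

\begin{algorithm}[h]
\caption{Prediction for monotone linear sources}\label{alg:two}
\begin{algorithmic}[1]
\FOR{$t=1$ to $n$}
\STATE Observe $a_t$ and collect the reports of all monitors
\STATE $\bar g\leftarrow$ the average of the functions $g_t$ under the Hedge weights
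\IF{$\bar g(\frac1n)\le0$}
\STATE $p_t\leftarrow\frac1n$
\ELSIF{$\bar g(\frac{n-1}n)\ge0$}
\STATE $p_t\leftarrow\frac{n-1}n$
\ELSE
\STATE Find $p\in\cG$ with $\bar g(p)>0\ge\bar g(p+\frac1n)$
\STATE Draw $p_t\in\{p,p+\frac1n\}$ so that $\bar g(p_t)$ has mean zero
\ENDIF
\STATE Announce $p_t$ and observe $x_t$
\STATE Update Hedge, and update each monitor with $p_t\in I$ by Equation~\ref{eq:loss}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Put $R:=\sqrt{n(db+\log n)}$.
We prove three lemmas and then the main theorem.

\begin{lemma}\label{lem:cal}
Every test satisfies $\E\sum_tg_t(p_t)(x_t-p_t)=\E\sum_tg_t(p_t)(q_t-p_t)\le O(R)$.
\end{lemma}
\begin{proof}
The equality holds by the definition of $q_t$.
In each of the three cases of the algorithm, and for either $x\in\cB$, the mean of $\bar g(p_t)(x-p_t)$ over the draw of $p_t$ is at most $1/n$.
The label is independent of this draw, so Hedge has expected total gain at most 1.
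On every sequence, the gain of any one test exceeds that of Hedge by at most $O(\sqrt{n\log n})$.
\end{proof}

Now fix a source of precision $b$, and let $z_t:=w\cdot a_t$, an integer in $[-2^b,2^b]$.
Redefine $u$ to be 0 to the left of this range and 1 to the right of it.
For $p\in\cG$ let $c(p)$ be the half-integer at which $u$ crosses $p$.
That is, $u(z)<p$ for integers $z<c(p)$, and $u(z)\ge p$ for integers $z>c(p)$.
The function $c$ is nondecreasing.

The next lemma says that every stretch $[z_L,z_R]$ of the link is watched by some monitor, at a cost that does not depend on the width of the stretch.

\begin{lemma}\label{lem:mon}
Let $z_L<z_R$ be half-integers in $[-2^{b+5},2^{b+5}]$, and let $I$ be an interval of $\cG$ with $c(I)\subseteq[z_L,z_R]$.
Write $[z]$ for the point of $[z_L,z_R]$ nearest to $z$.
There is a monitor with interval $I$ for which
\[
Y_t:=\alpha_t\big(p_t-u(z_L-\half)\big)+\beta_t\big(u(z_R+\half)-p_t\big)+\nu_t\,|q_t-p_t|\,\frac{|[z_t]-c(p_t)|}{z_R-z_L}
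\]
satisfies $\E\sum_{t:p_t\in I}Y_t=O(R)$.
All three terms are nonnegative when $p_t\in I$.
\end{lemma}
\begin{proof}
For $p\in I$ we have $u(z_L-\half)<p\le u(z_R+\half)$, which gives nonnegativity.
Round $u(z_L-\half)$ up to a multiple $r$ of $1/n$, and round $u(z_R+\half)$ down to a multiple $r'$.
Then $(r,r',I)$ is a monitor.
All sums below run over the times with $p_t\in I$.
By Equation~\ref{eq:loss},
\begin{equation}\label{eq:avg}
\E_t\ell_t~=~\alpha_t(p_t-r)+\beta_t(r'-p_t)-(x_t-p_t)m_t .
\end{equation}

Let $\Delta:=z_R-z_L\in[1,2^{b+6}]$, and let $V$ be the cell centred at $(w\cdot a-z_L)/\Delta$.
For $v\in V$ we have $f=(z'-z_L)/\Delta$ with $|z'-z_t|\le\frac14$.
Hence $z'$ and $z_t$ lie on the same side of every half-integer.
Put $\psi(p):=(c(p)-z_L)/\Delta\in[0,1]$, so that
\[
f-\psi(p_t)~=~\frac{[z']-c(p_t)}\Delta-(-f)_++(f-1)_+ .
\]
Substituting this into Equation~\ref{eq:loss}, we find that $\ell_t(v)+\nu_t\psi(p_t)(x_t-p_t)$ has conditional expectation
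\[
\nu_t\Big[(q_t-r)(-f)_++(r'-q_t)(f-1)_+-(q_t-p_t)\frac{[z']-c(p_t)}\Delta\Big]
\]
over the label $x_t$.
If $f<0$, then $z_t<z_L$ and $q_t\le r$.
If $f>1$, then $z_t>z_R$ and $q_t\ge r'$.
So the first two terms are at most zero, however large $|f|$ is.
By the definition of $c$, the two factors of the last product never have opposite signs.
Moreover $|[z']-c(p_t)|\ge\half|[z_t]-c(p_t)|$, since either $[z']=[z_t]$, or both points lie inside the stretch and $|z_t-c(p_t)|\ge\half$.
Taking expectations in Lemma~\ref{lem:mix} and using Equation~\ref{eq:avg} therefore gives
\begin{multline*}
\E\sum\Big[\alpha_t(p_t-r)+\beta_t(r'-p_t)+\nu_t|q_t-p_t|\frac{|[z_t]-c(p_t)|}{2\Delta}\Big]\\
\le~O(R)+\E\sum m_t(x_t-p_t)-\E\sum\nu_t\psi(p_t)(x_t-p_t).
\end{multline*}
On $I$, the nondecreasing function $\psi$ is a nonnegative combination of indicators of subintervals, with total weight at most 1.
So Lemma~\ref{lem:cal} bounds the right hand side by $O(R)$.
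Undoing the rounding of $r$ and $r'$ costs at most $1/n$ per step.
\end{proof}

Lemma~\ref{lem:mon} does not yet bound the error.
A monitor that wrongly places $a_t$ far above the climb has a tiny $\nu_t$, and it may not notice that $p_t$ is too high.
By calibration, such overestimates must be balanced by underestimates.
We show that each of those is either noticed by some monitor or is much larger.
For $s\in[0,1]$ and $\eps>0$ define
\[
X_s(\eps)~:=~\E\sum_t|q_t-p_t|\;\iv{|p_t-s|\le\eps}\;\iv{|q_t-s|\ge2\eps}.
\]

\begin{lemma}\label{lem:rec}
For all $s$, $\eps$ and $\Lambda\ge1$ we have $X_s(\eps)\le2X_s(\Lambda\eps)+O(\Lambda b^2R)$.
\end{lemma}
\begin{proof}
Let $J:=\cG\cap[s-\eps,s+\eps]$, and consider only times with $p_t\in J$.
Split $X_s(\eps)$ into four parts $B^-,M^-,M^+,B^+$, according as $q_t-s$ lies in
\[
(-\infty,-2\Lambda\eps],\qquad(-2\Lambda\eps,-2\eps],\qquad[2\eps,2\Lambda\eps),\qquad[2\Lambda\eps,\infty).
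\]
Clearly $B^-+B^+\le X_s(\Lambda\eps)$.
It suffices to prove
\begin{equation}\label{eq:goal}
M^-\le B^++O(\Lambda b^2R)\qquad\text{and}\qquad M^+\le B^-+O(\Lambda b^2R).
\end{equation}

We prove the first bound.
We may assume $s-2\eps\ge0$, as otherwise $M^-=0$.
Let $\zeta$ be the largest integer with $u(\zeta)\le s-2\eps$, and put $z_L:=\zeta-\half$.
Every $p\in J$ satisfies
\begin{equation}\label{eq:gap}
p-u(z_L-\half)\ge\eps\qquad\text{and}\qquad1\le c(p)-z_L\le2^{b+2},
\end{equation}
and always $z_t-z_L<2^{b+2}$.
Partition $J$ into the intervals
\[
I_j:=\{p\in J:2^{j-1}<c(p)-z_L\le2^j\},\qquad 0\le j\le b+2.
\]
Fix $j$ with $I_j$ nonempty.
For $j+2\le k\le b+4$, apply Lemma~\ref{lem:mon} to $I_j$ and $z_R=z_L+2^k$.
Mark the resulting quantities with a superscript $k$, and write $*$ for $k=j+2$.
Let $t$ be a time with $p_t\in I_j$.

\emph{Overestimates.}
Suppose that $t$ contributes to $M^-$.
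Then $p_t-q_t\le3\Lambda\eps$, so by Equation~\ref{eq:gap}, $\alpha^*_t(p_t-q_t)$ is at most $3\Lambda$ times the first term of $Y_t^*$.
Also $z_t\le\zeta$, so
\[
c(p_t)-[z_t]~\ge~c(p_t)-z_L-\half~\ge~\half\big(c(p_t)-z_L\big)~>~2^{j-2}.
\]
Hence $\nu_t^*(p_t-q_t)$ is at most 16 times the third term of $Y^*_t$.
Since $\alpha^*_t+\beta^*_t+\nu^*_t=1$,
\begin{equation}\label{eq:over}
p_t-q_t~\le~16\Lambda Y_t^*+\beta_t^*(p_t-q_t)_+ .
\end{equation}

\emph{Underestimates.}
We claim that at every time with $p_t\in I_j$,
\begin{equation}\label{eq:under}
\beta_t^*(q_t-p_t)_+~\le~4\Lambda\sum_kY_t^k+(q_t-p_t)\iv{q_t\ge s+2\Lambda\eps}.
\end{equation}
This is clear unless $p_t<q_t<s+2\Lambda\eps$, in which case $q_t-p_t\le3\Lambda\eps$.
If $z_t<z_L+2^{j+2}$, then by monotonicity of $u$ the left side is at most the second term of $Y_t^*$.
Otherwise $2^{k-1}<z_t-z_L<2^k$ for some $k$ with $j+3\le k\le b+2$.
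We compare with the three terms of $Y_t^k$:
\begin{itemize}
\item $\alpha_t^k(q_t-p_t)$ is at most $3\Lambda$ times the first, by Equation~\ref{eq:gap};
\item $\beta_t^k(q_t-p_t)$ is at most the second, by monotonicity of $u$;
\item $\nu_t^k(q_t-p_t)$ is at most 4 times the third, since $z_t-c(p_t)\ge2^{k-1}-2^j\ge2^k/4$.
\end{itemize}
Adding these gives $q_t-p_t\le4\Lambda Y_t^k$, which proves the claim.

\emph{Balancing.}
Lemma~\ref{lem:cal}, applied to the report $\beta^*$ and the interval $I_j$, gives
\[
\E\sum_{t:p_t\in I_j}\beta_t^*(p_t-q_t)_+~\le~\E\sum_{t:p_t\in I_j}\beta_t^*(q_t-p_t)_++O(R).
\]
Combine this with Equations~\ref{eq:over} and~\ref{eq:under} and Lemma~\ref{lem:mon}.
The contribution of $I_j$ to $M^-$ is then at most its contribution to $B^+$ plus $O(\Lambda bR)$.
Summing over $j$ proves the first half of Equation~\ref{eq:goal}.

The second half is the mirror image.
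Take $\zeta$ to be the smallest integer with $u(\zeta)\ge s+2\eps$, put $z_R:=\zeta+\half$, group the forecasts by $z_R-c(p)$, use $z_L=z_R-2^k$, and exchange the roles of $\alpha$ and $\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:two} runs in time $\poly(d,b,n)$.
For every monotone linear source of precision $b$ and every adaptive adversary,
\[
\cR_n,\ \cE_n~\le~b^{5/2}\sqrt{dn}\cdot2^{O(\sqrt{\log n})}.
\]
With $b$ chosen as in Lemma~\ref{lem:int}, both are at most $d^3\log^{5/2}(d+1)\cdot n^{1/2+o(1)}$ for all $w\in\mathbb{R}^d$ and all nondecreasing $u$.
\end{theorem}
\begin{proof}
We have $X_s(\eps)=0$ for $\eps>\half$.
Apply Lemma~\ref{lem:rec} $\lceil\sqrt{\log n}\rceil$ times with $\Lambda=2^{\sqrt{\log n}}$.
This gives
\[
X_s(\eps)~\le~X:=O\big(4^{\sqrt{\log n}}\,b^2R\big)\qquad\text{for all }s\in[0,1],\ \eps\ge1/n .
\]
Let $\delta_t:=|q_t-p_t|$.
The times with $\delta_t<6/n$ have $\sum\delta_t\le6$.
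To every other time assign the \emph{scale} $\eps$, the power of two in $(\delta_t/6,\delta_t/3]$.
There are $O(\log n)$ scales, all above $1/n$.
A time of scale $\eps$ contributes $\delta_t$ to $X_s(\eps)$ for every $s\in[p_t-\eps,p_t+\eps]\cap[0,1]$, a set of length at least $\eps$.

If $t$ contributes to $\cE_n$, then $\half$ lies between $p_t$ and $q_t$.
Its contribution is at most $2\delta_t$, and all the values of $s$ just described are within $7\eps$ of $\half$.
Integrating $X_s(\eps)\le X$ over this range shows that each scale contributes at most $28X$.
Hence $\cE_n=O(X\log n)$.

For the redundancy, write $\bar p:=\min\{p,1-p\}$.
If $\delta_t\le\bar p_t$, the $\chi^2$ bound gives $\KL(q_t\|p_t)=O(\delta_t^2/\bar p_t)$.
If $\delta_t>\bar p_t$, assume by symmetry that $p_t\le\half$.
Then $p_t<q_t<2\delta_t$, and $\KL(q_t\|p_t)\le q_t\log(q_t/p_t)\le2\delta_t\log n$.
In both cases
\[
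\KL(q_t\|p_t)~=~O(\log n)\cdot\frac{\delta_t^2}{\bar p_t+\delta_t}.
\]
For a time of scale $\eps$ and $|s-p_t|\le\eps$ we have $\bar s+\eps\le\bar p_t+\delta_t$.
Therefore
\[
\E\sum_{t\text{ of scale }\eps}\frac{\delta_t^2}{\bar p_t+\delta_t}~\le~6\int_0^1\frac{X_s(\eps)}{\bar s+\eps}\,ds~=~O(X\log n).
\]
Summing over scales gives $\cR_n=O(X\log^3n)$, which is the stated bound.
\end{proof}

\paragraph{Discussion.}
Restarting at powers of two removes the need to know $n$ in both theorems, at the cost of a constant factor in the excess terms.

For IID data, efficient algorithms for unknown monotone links go back to \cite{Kal04,KS09,KKKS11}, with bounds polynomial in the norm of $w$ and the Lipschitz constant of $u$.
The use of calibration together with the sign of $(q_t-p_t)(z_t-c(p_t))$ comes from work on omniprediction \cite{GGKS23}.
The online methods of \cite{OKK25} reach the rate $\sqrt n$ along these lines, again at a polynomial price in those two parameters.
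Logarithmic dependence on the norm was known for the fixed logistic link \cite{FKLMS18}, whose log-loss is convex.
The self-normalized monitors and Lemma~\ref{lem:rec} are what remove the polynomial price for an arbitrary link.

\section{Online learning of noisy $k$-CNF Boolean functions}

Following \cite{Val84,VH14}, replace $a_t$ by the truth values of the $D\le(2d+1)^k$ conjunctions of at most $k$ literals.
Two families of sources become monotone linear.

A \emph{noisy $k$-CNF source} gives each clause a nonnegative weight, and emits a 1 with a probability that is any nonincreasing function of the total weight of the violated clauses.
This includes label flips, with possibly different rates for the two classes, and the model in which each violated clause vetoes the label independently with its own probability.

A \emph{converging $k$-decision list} \cite{Riv87,KS94} consists of conjunctions $T_1,\dots,T_m$ of at most $k$ literals, with $T_m\equiv1$, and probabilities $\pi_1,\dots,\pi_m$ such that $|\pi_i-\omega|$ is nonincreasing in $i$ for some $\omega$.
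It emits a 1 with probability $\pi_i$, where $T_i$ is the first true conjunction.
Give $T_i$ the weight $4^{m-i}$ if $\pi_i\ge\omega$, and $-4^{m-i}$ otherwise.
The linear form then lies between $\frac23$ and $\frac43$ times the weight of the first true conjunction.
These ranges are disjoint and are ordered in the same way as the $\pi_i$, so the source is monotone linear.
A Boolean $k$-decision list with random label flips is the case $\omega=\half$.

\begin{corollary}
For every noisy $k$-CNF source and every converging $k$-decision list, Algorithm~\ref{alg:two} achieves $\cR_n,\cE_n\le D^3\log^{5/2}(D+1)\cdot n^{1/2+o(1)}$, without being told $\omega$ or any noise parameter.
For every Boolean $k$-decision list under Massart noise of rate $\eta$, Algorithm~\ref{alg:one} makes at most $\eta n+O(D\sqrt{n\log D})$ expected mistakes.
Both run in time $\poly(D,n)$.
\end{corollary}

A decision tree with $s$ leaves is a $\lceil\log s\rceil$-decision list \cite{Blu92}.
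A CNF with $s$ clauses of any width is the sign of a polynomial of degree $O(d^{1/3}\log s)$ \cite{KS04}.
So the first bound holds for these classes under random label flips, and the second under Massart noise, with $D=d^{O(\log s)}$ and $D=d^{O(d^{1/3}\log s)}$ respectively.

\section{Discussion}

The exponent $\half$ is probably the best available to an efficient predictor.
For halfspaces on the cube with a constant flip rate, the statistical query and low-degree lower bounds of \cite{DDKWZ23} suggest that excess error $\eps$ needs on the order of $1/\eps^2$ examples, even from IID data.
This is evidence from restricted models, and we prove no lower bound here.
We do not know whether the factor $2^{O(\sqrt{\log n})}$ is necessary.

Two limitations remain.
First, the labels must follow the noise model.
Competing with the best conjunction on arbitrary labels is at least as hard as learning DNF \cite{KSS94}, and we make no progress on that problem.
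Second, the running times are polynomials of high degree in $n$, so the algorithms are not yet suitable for a working compressor.

\section{Conclusion}

Every monotone linear source over Boolean side information can be predicted online in polynomial time, with redundancy $\poly(d)\,n^{1/2+o(1)}$.
In particular, efficient probabilistic prediction of $k$-CNF functions and $k$-decision lists survives label noise, with no IID or margin assumption.
The rescaling that batch algorithms compute from a sample is supplied here by a log-concave posterior, one example at a time.

\appendix
\section{Computing the posterior expectations}\label{app}

Both algorithms keep $\sigma_t\ge1$, so every loss is bounded on $\Theta$ by $2^{O(b)}$.
By (F2), each posterior can be sampled in time $\poly(d,b,n,\log\frac1\delta)$.

The quantities to be averaged are $f$, $\max\{1,|f|\}$, $(-f)_+$ and $(f-1)_+$.
By (F1), each has standard deviation $O(1+\E_t|f|)$.
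A median of means of $O(n^2\log\frac1\delta)$ samples therefore estimates each expectation within $(1+\E_t|f|)/(100n)$, except with probability $\delta$.
We define $\sigma_t$, the reports and the losses from these estimates, clipping $m_t$ to $[-1,1]$.

Whatever the estimates are, the losses are convex, $\sigma_t\ge1$, the weights $\alpha_t,\beta_t,\nu_t$ are nonnegative and sum to 1, and all of them are fixed before $x_t$ is drawn.
So Lemma~\ref{lem:cal} and the conditional expectations of $\ell_t(v)$ are unaffected.

If all estimates are accurate, then Equation~\ref{eq:norm} holds, since with exact values it holds with 4 in place of 8.
The expressions for $\E_t\ell_t$ in Theorem~\ref{thm:massart} and Equation~\ref{eq:avg} are then correct up to $O(1/n)$, which costs $O(1)$ in total.
If some estimate is inaccurate, these expressions and Lemma~\ref{lem:mix} fail by at most $n2^{O(b)}$ in total.
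Taking $\delta=(n2^b)^{-C}$, for a large constant $C$, makes the expected effect $O(1)$.
Computing the Hedge weights to inverse polynomial accuracy also costs $O(1)$.
All bounds therefore stand, and the running time is $\poly(d,b,n)$.

\end{document}
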